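\documentclass[11pt]{article}
\usepackage[a4paper,margin=27mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\F}{\mathcal F_{n,d}}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}

\title{Approximation Property of Monte Carlo Dropout:\\
Sobolev Rates for Every Depth and Number of Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Dropout is meant to predict with an average of many subnetworks, but its
known Sobolev approximation rates concern a single one. We determine how
the required size of a ReLU network with independent edge dropout depends
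on the number $K$ of sampled networks that are averaged. At fixed retention
and confidence, uniform approximation of the unit ball of
$W^{n,\infty}([0,1]^d)$ to error $\eps$ with depth at most $L$ requires size
\[
 \frac1{K\eps^2}+\frac{\eps^{-d/n}}{L\log(1/\eps)+\log K}+\eps^{-d/(2n)}
\]
up to a constant. This size is attained up to accuracy logarithms for every
$1\le K\le\infty$ and every $L\ge3$, and up to a constant when
$K\ge\eps^{-CL}$. Thus sampling first removes the stochastic cost of
dropout and later substitutes for depth. Depth and sampling enter
additively, and outside the very deep range Monte Carlo dropout beats
deterministic networks of the same depth exactly when
$\log K\gg L\log(1/\eps)$. With two hidden layers, the full average attains
the order $\eps^{-d/(2n)}$, for which deterministic networks need depth
polynomial in $1/\eps$. One hidden layer does not suffice, and further
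layers do not help.
\end{abstract}
\noindent\textbf{Keywords:} Monte Carlo dropout; random approximation;
Sobolev spaces; approximation rates; lower bounds.

\section{Introduction}

Training with dropout produces one set of weights and exponentially many
subnetworks. The intended prediction is their average \cite{srivastava},
and Monte Carlo dropout estimates it from finitely many sampled masks
\cite{gal}. Universal approximation theorems are available for dropout
networks \cite{foong,manita}. They leave a quantitative question open: how
much smaller can a network be if we are willing to evaluate it more often?

For one evaluation, Yao \cite{yao} recently found the accuracy exponent. At
bounded depth, a single sampled network needs size
$\eps^{-2}+\eps^{-d/n}$, up to logarithms, to approximate the unit ball of
$W^{n,\infty}([0,1]^d)$. The first term comes from the fluctuation of the
output layer. The second comes from freezing a successful mask, which
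leaves a deterministic network of no greater size.

We keep this model, draw $K$ independent masks $R^1,\ldots,R^K$ for the
same weights, and require
\[
 \Pp\Bigl\{\sup_{x\in[0,1]^d}\Bigl|\frac1K\sum_{k=1}^KF_{R^k}(x)-f(x)\Bigr|
 \le\eps\Bigr\}\ge1-\delta .
\]
Freezing the masks now leaves a network that is $K$ times larger, so both
lower bounds lose a factor $K$. One might expect that averaging merely
removes the noise, after which the deterministic rate takes over. We show
that this is correct for polynomially many samples and false beyond them.
Theorem~\ref{thm:main} gives the size for every $K$ and every depth
$L\ge3$.

The upper bound has two parts. With few samples, we build bounded and
nearly unbiased modules of low cost, so that copies inside the network can
be exchanged for evaluations of it. With many samples, we use the masks to
compute. A bounded number of second-layer units with $O(V)$ incoming edges
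can hold $V^2$ bits of the target, and $2^{O(V)}$ samples read them.

The lower bound shows that these are the only two gains. Its main point is
that depth and sampling cannot be compounded. The usual layer-by-layer
count would allow $L\log K$ bits per weight. We prove that a network of
size $S$ can use only about $L\log S+\log K$.

The case $K=1$ already strengthens \cite{yao}. It reduces the depth needed
for the exponent $\max\{d/n,2\}$ to two hidden layers. It also gives the
exponent $\max\{d/(2n),2\}$ at unrestricted depth, which was left open
there. Throughout, the retention and confidence are fixed. When
$K<\eps^{-CL}$, our general bounds differ by a power of $\log(1/\eps)$.

Sections~\ref{sec:related} and~\ref{sec:mechanisms} describe earlier work
and the ideas of the proof. Section~\ref{sec:main} states the results, and
Section~\ref{sec:lower} proves the lower bounds. The modules of
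Section~\ref{sec:modules} are assembled in Section~\ref{sec:upper}.

\section{Related Work}\label{sec:related}

The ensemble view of dropout is explained in \cite{srivastava} and examined
empirically in \cite{warde}. Masking edges instead of units is known as
DropConnect \cite{wan}. Foong et al.\ \cite{foong} show that two hidden
layers suffice to approximate a prescribed predictive mean and variance,
without a rate. Manita et al.\ \cite{manita} express any deterministic
network as the mean of an exponentially larger dropout network. Their
identity is Lemma~\ref{lem:protect} below.

The closest work is \cite{yao}. From it we take the model, the output-layer
inequality, the decomposition into Taylor differences, and the observation
that $\sigma(c-\text{nonnegative terms})$ is bounded under every mask.
Giving fewer copies to smaller corrections, as is done there and here, is
the principle of multilevel Monte Carlo \cite{giles}. Pim and Pryer
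\cite{pim} apply that principle to estimate the moments of a given dropout
network. We instead optimize the network for a given number of samples.

For deterministic ReLU networks, local Taylor approximation gives the
exponent $d/n$ \cite{yar17}. Bit extraction \cite{bmm} improves it to
$d/(2n)$ at large depth \cite{yar18,yz}. Nagler \cite{nagler} recently
obtained the sharp logarithmic factor in terms of width and depth. Lower
bounds follow from VC-dimension estimates \cite{gj,bhlm}. Our counting
argument combines the layerwise partition of \cite{bmm,bhlm} with the
reduction to few equations used by Warren \cite{warren} and by Karpinski
and Macintyre \cite{km}.

Several devices in the constructions are classical. Encoding a computation
in one subset-sum equation goes back to Karp \cite{karp}, and pairing biased
coins to von Neumann \cite{vn51}. Summation over hidden binary variables is
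known to give shallow models great expressive power, for example in
Boltzmann machines \cite{gao}. Reliable computation from unreliable parts
begins with \cite{vn56}. Zlokapa et al.\ \cite{zlokapa} construct a
fault-tolerant ReLU unit for small failure probabilities, whereas
Lemma~\ref{lem:deep} has to work at every retention probability.

\section{Theoretical Contributions and Mechanisms}\label{sec:mechanisms}

Write $M=\eps^{-d/n}$ for the order of the number of bits that describe a
target to accuracy $\eps$. At a fixed depth $L\ge3$ there are four regimes.
The first occurs only if $d\le2n$.
\begin{center}
\begin{tabular}{lll}
\toprule
Number of samples & Required size & Precision of the match\\
\midrule
$K\le\eps^{-2}/M$ & $\eps^{-2}/K$ & logarithmic factors\\
$\eps^{-2}/M\le K\le\eps^{-C_0}$ & $M$ & logarithmic factors\\
$\eps^{-C_0}\le K\le\exp(\sqrt M)$ & $M/\log K$ & constant factors\\
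$\exp(\sqrt M)\le K\le\infty$ & $\sqrt M$ & constant factors\\
\bottomrule
\end{tabular}
\end{center}

\subsection{Samples replace copies}

Averaging reduces variance but not bias. To profit from it, a module must
have a very accurate mean at almost no cost in size. Masked edges from
constant units give a unit a random threshold, and the mean of such a unit
is a smoothed ReLU. A few of these means combine to a polynomial with
exponentially small error. Finite differences of the polynomial then
produce the products in a Taylor expansion.

\subsection{Samples read long weights}

A weight can store $V$ bits, but a shallow deterministic network cannot
extract them when $V$ is large. A random mask can guess them. One linear
equation checks the guess, and a hat function of the preactivation discards
all wrong guesses. A correct guess has probability $2^{-O(V)}$, which we
compensate in the output weight. Hence $K$ samples read about $\log K$ bits
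per weight. Guessing $V$ bits takes $V$ edges, so the gain ends at
$V=\sqrt M$.

\subsection{Why depth and samples add}

The $K$ sampled networks share at most $S$ parameters. A cell of their joint
partition of parameter space can be located by at most $S$ equations, and
these involve at most $S$ of the samples. We pay $S\log K$ once to name the
samples. The layer-by-layer count is then applied only to them.

\section{Preliminaries and Main Results}\label{sec:main}

Let $\sigma(t)=\max\{t,0\}$, and let
$\Lambda(t)=\sigma(t+1)-2\sigma(t)+\sigma(t-1)=\max\{1-|t|,0\}$.

\begin{definition}[Edge dropout, as in \cite{yao}]
A dropout network is a finite feed-forward graph, possibly with skip
connections. A hidden unit computes
$z_v=\sigma(b_v+\sum_{u\to v}w_{uv}R_{uv}z_u)$, and the output $F_R$ is
given by the same formula without $\sigma$. The masks $R_{uv}$ are
independent Bernoulli$(p)$ variables, and biases are not masked. The size is
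one plus the number of edges and non-input units. The depth counts the
hidden layers and the output. The weights and biases, together called
parameters, are arbitrary real numbers.
\end{definition}

Thus depth three means two hidden layers. A constant unit is a first-layer
unit whose incoming weights are zero. The target class $\F$ consists of
the $f\in W^{n,\infty}((0,1)^d)$ with $\|D^\alpha f\|_\infty\le1$ for all
$|\alpha|\le n$, each identified with its $C^{n-1,1}$ representative on
$[0,1]^d$.

\begin{definition}[Monte Carlo size budget]
Let $\bar F_K=K^{-1}\sum_{k\le K}F_{R^k}$ with independent masks, and let
$\bar F_\infty=\E F_R$. Then $S_K(\eps,L)$ is the least $S$ such that every
$f\in\F$ admits a dropout network of size at most $S$ and depth at most $L$
with $\Pp\{\|\bar F_K-f\|_\infty\le\eps\}\ge1-\delta$.
\end{definition}

We fix integers $n,d\ge1$, a retention $p\in(0,1)$, and
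$0<\delta<\min\{1/2,q\}$, where $q=1-p$. Constants $c,C$ may depend on these
quantities and may change between lines. They do not depend on $\eps,K,L$.
The accuracy $\eps$ is always smaller than such a constant. Put
\[
 M=\eps^{-d/n},\qquad \ell=\log(2/\eps),\qquad
 \Phi=\frac1{K\eps^2}+\frac{M}{L\ell+\log K}+\sqrt M .
\]

\begin{theorem}[Size, depth, and number of samples]\label{thm:main}
There are constants $c,C>0$ and $C_0\ge1$ such that the following hold for
all $1\le K\le\infty$.
\begin{enumerate}
\item[(a)] For every $L\ge1$, we have $S_K(\eps,L)\ge c\,\Phi$.
\item[(b)] For every $L\ge3$, we have $S_K(\eps,L)\le C\ell^{11}\Phi$.
\item[(c)] If $K\ge\eps^{-C_0}$, then
$S_K(\eps,3)\le C(M/\log K+\sqrt M)$. Consequently
\[
 S_K(\eps,L)\asymp\frac{\eps^{-d/n}}{\log K}+\eps^{-d/(2n)}
 \qquad\text{whenever }L\ge3\text{ and }K\ge\eps^{-C_0L}.
\]
\item[(d)] With one hidden layer, $S_K(\eps,2)\ge cM/\ell$.
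\end{enumerate}
\end{theorem}

Parts (a) and (d) are proved in Section~\ref{sec:lower}, and parts (b)
and~(c) in Section~\ref{sec:upper}. In particular,
$S_\infty(\eps,L)\asymp\eps^{-d/(2n)}$ uniformly in $L\ge3$.

We use the following deterministic result \cite[Theorem 3.1]{nagler}. For
$f\in\F$ and integers $N\ge2$, $L\ge1$, there is a ReLU network $G$ of width
at most $CN$ and depth at most $CL$, hence of size at most $CN^2L$, with
\begin{equation}\label{eq:det}
 \|G-f\|_\infty\le C(N^2L^2\log N)^{-n/d}.
\end{equation}
Let $S_{\rm det}(\eps,L)$ be the size budget for networks without dropout.

\begin{corollary}[When sampling beats deterministic networks]
Let $\eps\to0$, and let $K$ and $L$ depend on $\eps$, with
$C\le L\le M^{0.49}$. Then $S_K(\eps,L)/S_{\rm det}(\eps,L)\to0$ if and
only if $\log K/(L\ell)\to\infty$.
\end{corollary}
\begin{proof}
In this range $S_{\rm det}\asymp M/(L\ell)$. The upper bound follows from
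\eqref{eq:det}. The lower bound follows from the VC bound $O(SL\log S)$ of
\cite{bhlm}, as in \cite[Theorem 5.4]{yao}. If $\log K/(L\ell)$ is bounded
along a subsequence, part (a) gives $S_K\gtrsim S_{\rm det}$ along it. If
the ratio tends to infinity, part (c) gives $S_K=o(M/(L\ell))$, because
$L\ell=o(\sqrt M)$.
\end{proof}

\section{Lower Bounds for Monte Carlo Approximation}\label{sec:lower}

\subsection{The output layer}

The proof of \cite[Theorem 5.3]{yao} establishes the following scalar
statement, for our range of $\delta$ and for small $\eps$. If
$R_1,\ldots,R_m$ are independent Bernoulli$(p)$ variables and $a_i\in\R$,
then
\begin{equation}\label{eq:yao}
 \Pp\Bigl\{\Bigl|\sum_{i\le m}a_iR_i-\frac12\Bigr|\le2\eps\Bigr\}\ge1-\delta
 \quad\Longrightarrow\quad
 m\ge\frac{q\log(1/\delta)}{2^{19}p\,\eps^2}.
\end{equation}

\begin{lemma}[Output fluctuation]\label{lem:output}
For $K<\infty$ we have $S_K(\eps,L)\ge c/(K\eps^2)$.
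\end{lemma}
\begin{proof}
Take $f=(1+x_1)/2$ and a successful network of size $S$. In all $K$ samples,
fix the masks of the edges into hidden units so that the conditional success
probability is at least $1-\delta$. Then $\bar F_K(e_1)-\bar F_K(0)$ is a
linear form in at most $KS$ independent masks. On success it lies within
$2\eps$ of $1/2$. Apply \eqref{eq:yao}.
\end{proof}

\subsection{Counting activation patterns with shared weights}

Consider $m$ polynomials of degree at most $\Delta$ on $\R^W$, and partition
$\R^W$ according to their signs in $\{-1,0,1\}$. By \cite{bpr}, the parts
have in total at most
\begin{equation}\label{eq:bpr}
 \sum_{i\le W}\binom mi4^i\Delta(2\Delta-1)^{W-1}\le\bigl(8\Delta(m+1)\bigr)^W
\end{equation}
connected components.

Fix an architecture of size at most $S$ and depth at most $L$, with
parameter vector $\theta\in\R^W$, $W\le S$. A \emph{run} is a pair
consisting of an input and a mask. The \emph{pattern} of a list of runs
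records which hidden units are positive in each run. Once the pattern of the
earlier layers is fixed, a preactivation is a polynomial in $\theta$ of
degree at most $S$.

\begin{lemma}[The number of runs is paid for once]\label{lem:patterns}
As $\theta$ varies, a list of $N$ runs has at most $N^SS^{CSL}$ patterns.
\end{lemma}
\begin{proof}
Let $g_1,\ldots,g_T$, $T\le NS$, be all hidden preactivations in all runs.
They are locally Lipschitz functions of $\theta$. Choose one parameter
vector for each pattern. Choose numbers $\eta_i>0$ smaller than every
positive value that the $g_i$ take at these vectors. Distinct patterns then
give distinct vectors $s=(\operatorname{sgn}(g_i-\eta_i))_i\in\{-1,1\}^T$.
A locally Lipschitz image of $\R^W$ in $\R^{W+1}$ is a null set. We may
therefore choose the $\eta_i$ so that at most $W$ of the equations
$g_i=\eta_i$ hold at any point.

For each such $s$, the closed set
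$\Omega_s=\{\theta:s_i(g_i-\eta_i)\ge0\text{ for all }i\}$ is nonempty. Take
a point of $\Omega_s$ at which the number of equalities is largest, and let
$I$ be their index set. Let $\Gamma$ be the connected component of
\[
 Z_I=\{\theta:g_i(\theta)=\eta_i\text{ for all }i\in I\}
\]
through that point. By maximality, the inequalities outside $I$ are strict
at every point of $\Gamma\cap\Omega_s$. This set is thus both open and
closed in $\Gamma$, so it equals $\Gamma$. It follows that $I$, $s|_I$, and
$\Gamma$ determine $s$. There are at most $(2T+1)^W$ choices of $(I,s|_I)$.

It remains to show that $Z_I$ has at most $S^{CSL}$ components. The set $I$
involves at most $S$ runs, and we partition $\R^W$ by the pattern of those
runs alone. Given the pattern of the earlier layers, that of the next layer
is determined by the signs of at most $S^2$ polynomials. By \eqref{eq:bpr},
there are at most $S^{CSL}$ parts. By induction over the layers, each part
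is exactly the set where the polynomials belonging to its pattern are
positive or nonpositive as the pattern prescribes. On the part, each $g_i$
with $i\in I$ is a polynomial. Hence the intersection of the part with $Z_I$
is a union of sign classes of at most $S^2+S$ polynomials. By
\eqref{eq:bpr} again, it has at most $S^{CS}$ components. Summing over the
parts completes the proof.
\end{proof}

\subsection{The capacity of an average}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a) and (d)]
Place disjoint smooth bumps of height $2\eps$ and width $C\eps^{1/n}$ at
points $z_1,\ldots,z_m$, where $m\asymp M$. Each choice of signs
$\omega\in\{-1,1\}^m$ gives a target in $\F$ with value $2\eps\omega_i$ at
$z_i$. An $\eps$-approximation has signs $\omega$ at these points.

Suppose that size $S$ suffices. We may assume $S\le M$, since otherwise the
capacity bounds are immediate. There are at most $S^{CS}$ architectures, so
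one of them serves at least $2^mS^{-CS}$ of the targets. If $K<\infty$,
Fubini's theorem gives one sequence of $K$ masks that succeeds for at least
half of those targets, and we fix it. If $K=\infty$, we use all masks,
weighted by their probabilities.

Let $P$ be the number of patterns of the runs formed by the points $z_i$
and these masks. For a fixed pattern, the $m$ values $\bar F_K(z_i)$ are
polynomials in $\theta$ of degree at most $S$. Therefore
$2^{m-1}S^{-CS}\le P\,(8S(m+1))^S$, which gives
\begin{equation}\label{eq:count}
 M\le C(\log P+S\ell).
\end{equation}
We bound $P$ in three ways.

For $K<\infty$, Lemma~\ref{lem:patterns} with $N=mK$ gives
$\log P\le CS(L\ell+\log K)$. This yields the second term of $\Phi$.

For any $K$, a preactivation is a polynomial once we specify the point, the
unit, the mask, and the pattern of that one run. This gives a list of at
most $m4^S$ polynomials, whose signs determine all patterns. By
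\eqref{eq:bpr}, $\log P\le CS(S+\ell)$, so $S\ge c\sqrt M$. Together with
Lemma~\ref{lem:output}, this proves (a).

At depth two, a hidden preactivation depends on at most $d$ masks. It is one
of at most $m2^dS$ linear forms in $\theta$. Thus $\log P\le CS\ell$, and
\eqref{eq:count} proves (d).
\end{proof}

\section{Approximation of Basic Functions}\label{sec:modules}

Let $J$ be the least integer with $2^{-Jn}\le\eps$. Then $J\le C\ell$ and
$2^{Jd}\asymp M$. Our basic functions are
\[
 \psi_{j,m,\alpha}(x)=\prod_{i=1}^d\Lambda(t_i)\,t_i^{\alpha_i},
 \qquad t=2^jx-m,
\]
where $0\le j\le J$, $m\in\{0,\ldots,2^j\}^d$, and $|\alpha|<n$. Each is a
product of $d+|\alpha|$ \emph{factors} with values in $[-1,1]$. A factor is
either a hat $\Lambda(t_i)$ or a clipped coordinate
$\sigma(t_i+1)-\sigma(t_i-1)-1$.

In this section $\kappa\ge1$ is an arbitrary fixed exponent, on which
constants may depend. Linear combinations of networks are formed by taking
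disjoint copies and merging their outputs. This adds their sizes and does
not increase depth.

\subsection{Protected edges and vetoes}

\begin{lemma}[Debiasing identity \cite{manita}]\label{lem:protect}
Let $\varphi:\{0,1\}^e\to\R$ and $w\in\{0,1\}^e$. With independent masks
$R_k$, and with $|w|$ denoting the number of ones,
\[
 \varphi(w)=\sum_{u\le w}p^{-|w|}(-q)^{|w|-|u|}\,
 \E\varphi(u_1R_1,\ldots,u_eR_e).
\]
\end{lemma}
\begin{proof}
In one variable, $\varphi(1)=p^{-1}(\E\varphi(R)-q\varphi(0))$. Apply this
to every coordinate with $w_k=1$.
\end{proof}

Suppose that $e$ chosen edges of a network are exempt from masking. By the
lemma, its mean is the mean of a linear combination of $2^e$ fully masked
copies, each with some of the chosen edges deleted. We call this
\emph{protecting} the edges. For bounded $e$, it multiplies the size and the
total absolute output weight by a constant.

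The second device is a \emph{veto} from a unit or input $y\ge0$ to another
unit, with threshold $\tau\ge0$ and strength $\lambda>0$. It consists of $r$
relay units $\sigma(Ry-\tau)=R\,\sigma(y-\tau)$, each joined to the receiving
unit with weight $-\lambda$. Its contribution is
\[
 -\lambda N\sigma(y-\tau),\qquad N\sim\operatorname{Bin}(r,p^2).
\]
This is zero under every mask if $y\le\tau$. We say that the veto
\emph{works} if $N\ge1$, which fails with probability $(1-p^2)^r$.

\subsection{A bounded local module with two hidden layers}

\begin{lemma}[Polynomials from random thresholds]\label{lem:smooth}
Fix $D\ge1$. There is a function
\[
 g(s)=\sum_lc_l\,\E\sigma(s-\tau_l-Z)
\]
with at most $C\ell$ terms, $c_l,\tau_l\ge0$, and $\sum_lc_l\le C$, that is
within $C\eps^\kappa$ of a polynomial with leading term $s^D/D!$ on
$[D,5D]$. Here $Z$ is a nonnegative linear combination of at most $C\ell^2$
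independent masks.
\end{lemma}
\begin{proof}
Choose positive integers $b,r\le C\ell$ with $2^{-b}\le\eps^\kappa$ and
$|1-2p|^r\le4^{-b}$. Let $X_1,\ldots,X_b$ be independent
$\operatorname{Bin}(r,p)$ variables, and put
$Z_0=r^{-1}\sum_i2^{-i}X_i\in[0,1)$. An integer $0<k<2^b$ is an odd multiple
of $2^{i-1}$ for some $i\le b$. The characteristic function of $rZ_0$ at
$2\pi k$ then contains the factor $\E(-1)^{X_i}$, so its modulus is at most
$4^{-b}$. By Fourier inversion, $rZ_0$ takes each value in
$2^{-b}\mathbb Z/\mathbb Z$ with probability $2^{-b}(1+O(2^{-b}))$.

Let $\mu=r^{-1}\sum_{l=0}^{5Dr}\operatorname{Law}(l/r+Z_0)$. This measure
has mass at most $5D+1$ and is supported on the nonnegative multiples of
$\nu=2^{-b}/r$. Each multiple in $[1,5D]$ has mass $\nu(1+O(2^{-b}))$. Put
$g_1=\sigma$ and $g_{k+1}=g_k*\mu$. For $k\le D$ these functions are
$C$-Lipschitz and vanish on $(-\infty,0]$. A Riemann sum estimate gives
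\[
 g_{k+1}(s)=\int_{[0,1)}g_k(s-y)\,d\mu(y)+\int_0^{s-1}g_k(y)\,dy+O(2^{-b})
 \qquad(1\le s\le5D).
\]
Suppose that on $[k-1,5D]$ the function $g_k$ is within $C2^{-b}$ of a
polynomial with leading term $s^k/k!$. Up to the same order of error on
$[k,5D]$, the first integral is a polynomial of degree at most $k$, and the
second has leading term $s^{k+1}/(k+1)!$. By induction, $g=g_D$ has the
required accuracy. It has the stated form, where $Z$ is a sum of $D-1$
independent copies of $Z_0$, and $\tau_l=l/r$ for $0\le l\le5D(D-1)r$.
\end{proof}

\begin{lemma}[Local module]\label{lem:local}
For each $(j,m,\alpha)$ there is a dropout network $Y$ of depth three and
size at most $C\ell^3$ with
$\|\E Y-\psi_{j,m,\alpha}\|_\infty\le C\eps^\kappa$. Every realization is
bounded by $C2^j$ and is $C\ell2^j$-Lipschitz. With probability at least
$1-\eps^\kappa$,
\[
 |Y(x)|\le C\,\mathbf 1\{\|2^jx-m\|_\infty\le C\}\qquad\text{for all }x.
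\]
\end{lemma}
\begin{proof}
Write $\psi_{j,m,\alpha}=u_1\cdots u_D$ as a product of factors, so $D\ge d$.
For $I\subseteq[D]$ put
\[
 H_I=3D+\sum_{a\in I}u_a+\sum_{i=1}^d\bigl(\sigma(t_i+8D)-8D\bigr),
 \qquad P=(2D+2)\sum_{i=1}^dN_i\,\sigma(t_i-1).
\]
Here $H_I$ uses a bounded number of first-layer units, and $-P$ is the
contribution of $d$ vetoes from the inputs, each with $r=O(\ell)$ relays. For
each $I$ and each term $l$ of Lemma~\ref{lem:smooth}, take a second-layer
unit
\[
 \sigma(H_I-P-\tau_l-Z)\qquad\text{with output weight }(-1)^{D-|I|}c_l/p.
\]
Each such unit has its own first-layer units, and $Z$ is produced by masked
edges from constant units. For each second-layer unit separately, protect
the edges that form $H_I$. The size is at most $C\ell^3$, and the total
absolute output weight is at most $C$. This also gives the bounds for
arbitrary realizations.

The mean is $\E\sum_I(-1)^{D-|I|}g(H_I-P)$. If $\|t\|_\infty\ge1$, some hat
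factor vanishes, and the terms cancel in pairs. If $\|t\|_\infty<1$, then
$P=0$ and $H_I=3D+\sum_it_i+\sum_{a\in I}u_a\in[D,5D]$. The sum is then a
$D$-fold difference of $g$ with increments $u_1,\ldots,u_D$. For a
polynomial with leading term $s^D/D!$, this difference is $u_1\cdots u_D$.
This proves the estimate for the mean.

For a suitable $r=O(\ell)$, all vetoes work with probability at least
$1-\eps^\kappa$. Assume that they do. Since $x_i\ge0$, removing edges can
only replace a hinge $\sigma(t_i+c)$ by a smaller nonnegative number. Thus
a masked factor that reads coordinate $i$ is at most $4+2\sigma(t_i-1)$.
The masked version of $\sigma(t_i+8D)-8D$ is at most $1+\sigma(t_i-1)$, and
it equals $-8D$ if $t_i\le-8D$. Every second-layer preactivation is
therefore at most
\[
 8D-\sum_i\sigma(t_i-1)-8D\,\mathbf 1\{\min_it_i\le-8D\}.
\]
This is at most $8D$, and it is nonpositive when $\|t\|_\infty\ge8D+1$.
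\end{proof}

\subsection{Storing quadratically many bits}

Call $\mathcal Z\subseteq\{0,1\}^T$ \emph{$V$-simple} if $T\le V$ and
$\mathcal Z$ is the common zero set of integer affine forms $E_1,E_2,\ldots$
with the following property. There are integers $B_i$ such that $|E_i|<B_i$
on $\{0,1\}^T$ and $\prod_iB_i\le2^V$.

\begin{lemma}[Summation over solutions]\label{lem:solutions}
Let $\mathcal Z$ be $V$-simple, $V\ge1$. Let $H(x)$ be a constant plus a
bounded number of terms $\pm\sigma(\lambda x_i+b)$. Suppose that the
coefficients of $H$ and the numbers $b_k,\lambda_k$ are at most $2^V$ in
absolute value. Then
\begin{equation}\label{eq:solutions}
 \sum_{z\in\mathcal Z}\E\,\Lambda\Bigl(H(x)+
   \sum_{k=1}^Tz_k\bigl(b_k+R_k\lambda_kx_{i(k)}\bigr)\Bigr)
\end{equation}
is the mean of a dropout network of depth three and size at most $CV$, with
parameters bounded by $2^{CV}$.
\end{lemma}
\begin{proof}
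We may assume $\mathcal Z\ne\emptyset$. Add binary variables $z'_k$ and the
forms $z_k+z'_k-1$, each with bound $B_i=2$. Merge all forms into
\[
 E=E_1+B_1E_2+B_1B_2E_3+\cdots=a_0+\sum_k(a_kz_k+a'_kz'_k).
\]
Reduction modulo $B_1$, then $B_2$, and so on shows that $E=0$ exactly when
all forms vanish. Also $|E|<4^V$. Changing a single $z_k$ destroys a
solution, so every $a_k$ is a nonzero integer.

Put $A=1+\|H\|_\infty+\sum_k(|b_k|+|\lambda_k|)$. The function
$Aa_k+b_k+R_k\lambda_kx_{i(k)}$ always has the sign of $a_k$. Up to this
sign, it is computed by one first-layer unit with input mask $R_k$. The
number $Aa'_k$ is supplied by a constant unit. Join these $2T$ units and the
units of $H$ to one second-layer unit, and add $Aa_0$ to its bias. Treat the
edges of $H$ as unmasked for the moment. If $z_k,z'_k$ are the masks of the
$2T$ joining edges, the preactivation is
\[
 X=A\,E(z,z')+H(x)+\sum_kz_k\bigl(b_k+R_k\lambda_kx_{i(k)}\bigr).
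\]
If $E\ne0$, then $|X|\ge1$ and $\Lambda(X)=0$. Each solution $(z,z')$ has
probability $(pq)^T$. Hence \eqref{eq:solutions} equals
$(pq)^{-T}\E\Lambda(X)$. Take three copies, computing $\sigma(X+1)$,
$\sigma(X)$, and $\sigma(X-1)$, with output weights
$p^{-1}(pq)^{-T}(1,-2,1)$. Finally, protect the edges of $H$.
\end{proof}

Order the grid $\{0,\ldots,2^j\}^d$ lexicographically, with the first
coordinate running fastest. A \emph{row} is a maximal set of grid points
that differ only in that coordinate.

\begin{lemma}[Block module]\label{lem:block}
Let $\mathcal B$ be any subset of an interval of at most $V^2$ consecutive
grid points. There is a dropout network of depth three whose mean is within
$\eps^\kappa$ of $\sum_{m\in\mathcal B}\psi_{j,m,\alpha}$. Its size is at
most $CV'$, and its parameters are bounded by $2^{CV'}$. Here $V'=V+\ell$ if
the interval lies in one row, and $V'=V+\ell^{C_1}$ in general, where
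$C_1\ge1$ is a constant.
\end{lemma}
\begin{proof}
\emph{The table.} Number the points of the interval by $aV+c$, with
$0\le a,c<V$. Let $\beta(a,c)$ be the indicator of $\mathcal B$. Impose on
$3V$ binary variables the equations
\begin{equation}\label{eq:table}
 \sum_ae_a=1,\qquad\sum_ce'_c=1,\qquad
 \sum_ae_a\sum_c3^c\beta(a,c)=\sum_c3^c(e'_c+e''_c).
\end{equation}
If $e_a=1$, uniqueness of ternary expansions turns the last equation into
$e'_c+e''_c=\beta(a,c)$ for all $c$. Thus the linear form
$\iota=V\sum_aae_a+\sum_cce'_c$ maps the solutions bijectively onto the
numbers of the points of $\mathcal B$. The solution set is $CV$-simple. As
$|\mathcal B|\le CM$, it suffices to approximate each summand to within a
sufficiently high fixed power of $\eps$.

\emph{One row.} Here $m_1$ is an affine function of the variables in
\eqref{eq:table}. Write
$\psi_{j,m,\alpha}=\Lambda(t_1)t_1^{\alpha_1}u_1\cdots u_D$, where $D\ge0$
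and the factors $u_a$ are the same throughout the row. Let
$P_k(s)=\sigma(s)^k/k!$. The function $\Lambda(t_1)t_1^{\alpha_1}$ is a
fixed linear combination of terms $P_k(s)$, with $1\le k\le n$ and
$s\in\{t_1-1,t_1,t_1+1\}$. Put $B=2^j+D+1$. For $0<\mu\le1$,
\begin{align*}
 \mu^{-D}\sum_{I\subseteq[D]}(-1)^{D-|I|}
      P_{k+D}\Bigl(s+\mu\sum_{a\in I}u_a\Bigr)
 &=u_1\cdots u_D\int_{[0,1]^D}P_k(s+\mu\,\tau\cdot u)\,d\tau\\
 &=u_1\cdots u_D\,P_k(s)+O(\mu B^n).
\end{align*}
All arguments here are at most $B$. For $v\le B$ we have
$\sigma(v)=B\Lambda(v/B-1)$, and hence, for $h\ge1$,
\[
 P_h(v)=B\int_{[0,B]^{h-1}}
   \Lambda\Bigl(\frac{v-y_1-\cdots-y_{h-1}}B-1\Bigr)\,dy .
\]
A Riemann sum with $2^b$ points per axis has error $O(2^{-b}B^h)$. First
choose $\mu$ to be a high power of $\eps$, and then choose $b=O(\ell)$ large
enough. The nodes $y_i$ are linear forms in $O(\ell)$ unconstrained binary
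variables. We have now approximated the block by a bounded number of sums
\eqref{eq:solutions}, with coefficients at most $\eps^{-C}$. In these sums
$\lambda_k=0$, and $H$ collects $x_1=\sigma(x_1)$ and the factors $u_a$.
Lemma~\ref{lem:solutions} applies with parameter $C(V+\ell)$.

\emph{General blocks.} Expand $\psi_{j,0,\alpha}$, as a function on
$[-1,1]^d$, in a Fourier series
$\sum_\xi\gamma_\xi e^{\mathrm i\pi\xi\cdot x}$. Each univariate component
vanishes at $\pm1$ and has a derivative of total variation at most $C2^j$.
Therefore $|\gamma_\xi|\le\prod_i\min\{1,C2^j\xi_i^{-2}\}$. Let
$Q\le\eps^{-C}$ be a large power of two. Truncation to
$\xi\in\{-Q,\ldots,Q-1\}^d$ has error $O(2^{jd}/Q)$. The function
\[
 g_{m,\xi}(s)=\operatorname{Re}\bigl(\gamma_\xi\,
      e^{\mathrm i\pi(s-2^{-j}\xi\cdot m)}\bigr)
\]
is $\pi$-Lipschitz. Interpolating it linearly with mesh $1/Q_1$, where
$Q_1=Q^{d+1}$, gives
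\[
 \psi_{j,m,\alpha}(x)=\sum_\xi\ \sum_{y\in\mathbb Z,\,|y|\le dQQ_1}
   g_{m,\xi}(y/Q_1)\,\Lambda(Q_1\xi\cdot x-y)+O(2^{jd}/Q).
\]
Write the coordinates of $\xi$ in two's complement. Then
$Q_1\xi\cdot x=\sum_kw_k\lambda_kx_{i(k)}$, with fixed $\lambda_k$ and a
binary vector $w$ of length $O(\ell)$. By Lemma~\ref{lem:protect}, the double
sum equals
\[
 \sum_{w,u,y}\rho(m,w,u,y)\,
   \E\,\Lambda\Bigl(\sum_ku_kR_k\lambda_kx_{i(k)}-y\Bigr),
\]
where $u$ is a binary vector of the same length and
\[
 \rho=\mathbf 1\{u\le w\}\,p^{-|w|}(-q)^{|w|-|u|}g_{m,\xi}(y/Q_1).
\]
There are at most $\eps^{-C}$ terms, and $|\rho|\le\eps^{-C}$.

Integration by parts gives $\gamma_\xi$ in closed form in terms of sines,
cosines, and bounded powers of $\pi\xi_i2^{-j}$ and their inverses. Thus
$\rho$ can be computed to $O(\ell)$ binary places in time polynomial in
$\ell$, given $O(\ell)$ digits of $p$. Let $\nu\ge\eps^C$ be a small power
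of two. A Boolean circuit of size polynomial in $\ell$ maps the digits of
$(\iota,w,u,y)$ to an integer $\tilde\rho$ with $|\nu\tilde\rho-\rho|\le\nu$.
It returns zero if $y$ is out of range. Replace $\rho$ by $\nu\tilde\rho$,
and write
\[
 \tilde\rho=\#\{v:1\le v\le\tilde\rho\}-\#\{v:1\le v\le-\tilde\rho\},
\]
where $v$ is an integer with $O(\ell)$ digits.

For each sign, take a NAND circuit that tests $1\le v\le\pm\tilde\rho$. A
gate with inputs $z_1,z_2$ and output $z_3$ is expressed by
$z_1+z_2+2z_3-z_4=2$. This equation determines both $z_3$ and the auxiliary
bit $z_4$. Add \eqref{eq:table}, one equation that ties $\iota$ to its
digits, and one that requires the circuit to accept. The solution set is
$C(V+\ell^{C_1})$-simple, and it contains one point for each accepted tuple
$(m,w,u,y,v)$ with $m\in\mathcal B$. The block is therefore approximated by
$\nu$ times a difference of two sums \eqref{eq:solutions} with constant $H$.
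Apply Lemma~\ref{lem:solutions}.
\end{proof}

\subsection{Deep networks on separated inputs}

The last module is needed only when the depth budget is large.

\begin{lemma}[Bounded simulation]\label{lem:deep}
Let $G$ be a deterministic ReLU network of size $s\le\eps^{-\kappa}$ and
depth $L_0$. Suppose that on a set $X\subseteq[0,2]^d$ we have
$1\le G\le2$, and every hidden unit takes values in
$\{0\}\cup[\gamma,\infty)$ for some $\gamma>0$. For large $A$ there is a
dropout network $Y$ with inputs $A+y_1,\ldots,A+y_d$, size at most
$C\ell^3s$, and depth at most $C\ell^2L_0$. There is also an event
$\mathcal G$ of probability at least $1-\eps^3$, such that:
\begin{enumerate}
\item[(i)] $|Y|\le C$ for all masks and all inputs;
\item[(ii)] $\E[Y\mid\mathcal G]=G(y)$ for every $y\in X$;
\item[(iii)] on $\mathcal G$, the output $Y$ agrees at any two points of $X$
where $G$ has the same value and the same positive units.
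\end{enumerate}
\end{lemma}
\begin{proof}
Decompose $G$ into $O(s)$ steps of the forms $v=wv_1+b$ with $w\ne0$,
$v=v_1+v_2$, and $v=\sigma(v_1)$, starting from the inputs and constants.
Using balanced sums, arrange them in $O(\ell L_0)$ rounds. On $X$, all values
lie in some interval $[-B,B]$, and we take $A\ge B+1$.

A \emph{register} for $v$ is a group of at most $r$ units. For $y\in X$, one
\emph{active} member equals $A+v$ and the others are zero. Inputs and
constants are registers with one member. To read a register, a unit receives
edges of equal weight from all members. These act as a single edge, whose
mask is that of the edge from the active member.

Consider tests $z>\tau$ on units $z$ that, on $X$, are either at most $\tau$
or at least $\tau+\min\{\gamma,1\}$. A working veto of large strength
switches the receiving unit off when its test holds, and has no effect
otherwise. A unit with bias one and several vetoes computes the NOR of their
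tests exactly. We can therefore compute Boolean combinations of such tests.

For each step we form $r$ independent \emph{candidates}. For an affine step
$v=b+\sum_iw_iv_i$, a candidate is
\[
 \sigma\Bigl(A+b-A\sum_iw_i+\sum_iw_iR_i(A+v_i)\Bigr).
\]
It equals $A+v\in[A-B,A+B]$ if all $R_i=1$. In our steps, no nonempty subset
of the $w_i$ has sum zero. For large $A$, every other mask therefore puts the
candidate outside $(A-B-1,A+B+1)$. Two tests decide whether it is correct.

For a step $v=\sigma(v_1)$, a candidate is
$\sigma\bigl(A+R'\sigma(R(A+v_1)-A)\bigr)$, which is $A$ or $A+v$. It is
wrong exactly when it does not exceed $A$ although some member of the
register for $v_1$ does. Since $v_1\le0$ or $v_1\ge\gamma$, these are again
admissible tests.

Member $i$ of the new register receives an edge of weight one from
candidate $i$. It is vetoed if that candidate is wrong or if an earlier
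member is positive. Thus the first correct candidate whose outgoing edge is
retained supplies the only nonzero member. A step uses $O(r^2)$ vetoes, size
$O(r^3)$, and depth $O(r)$.

One further step removes the offset. Its candidates are
$\sigma(R(A+G)-A)\in\{0,G\}$, and its members are vetoed only by earlier
members. Exactly one of them then equals $G$, provided some route is
retained.

Let $\mathcal G$ be the following event. All vetoes work, and for every step
and each of the at most $r^2$ choices of active members in its arguments,
some candidate has all edges on its route retained. A route has at most
three edges. Hence $\Pp(\mathcal G^c)\le Csr^2(1-p^3)^r\le\eps^3$ for a
suitable $r=O(\ell)$. On $\mathcal G$, induction shows that all registers are
correct throughout $X$. It also shows that the active members depend on $y$
only through the set of positive units of $G$.

Finally, let a unit $h$ with bias two read the last group with weight $-1$,
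and put $Y=2/p-R'h/p^2$, where $R'$ is the output mask. We always have
$0\le h\le2$, which gives (i). On $\mathcal G$ and for $y\in X$ we have
$h=2-RG(y)$, where $R$ is the mask of the edge from the active member. The
masks of the edges into $h$ and the output are independent of all earlier
masks. This gives (ii) and (iii).
\end{proof}

\section{Approximation of Sobolev Functions}\label{sec:upper}

It suffices to reach error $C\eps$, since replacing $\eps$ by $\eps/C$ only
changes the constants in Theorem~\ref{thm:main}.

\subsection{A multiscale expansion}

The following is the Taylor difference decomposition of \cite{yao}, written
for hat functions.

\begin{lemma}\label{lem:expansion}
Every $f\in\F$ has coefficients $|c_{j,m,\alpha}|\le C2^{-jn}$ such that
\[
 \Bigl\|f-\sum_{j=0}^J\sum_{m,\alpha}c_{j,m,\alpha}\psi_{j,m,\alpha}
 \Bigr\|_\infty\le C\eps .
\]
\end{lemma}
\begin{proof}
The functions $\phi_{j,m}=\psi_{j,m,0}$ form a partition of unity on the
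cube. Let $T_{j,m}$ be the Taylor polynomial of degree $n-1$ at $2^{-j}m$,
and let $f_j=\sum_m\phi_{j,m}T_{j,m}$. Then $\|f-f_J\|_\infty\le C2^{-Jn}$,
and $f_0$ has the required form. Each $\phi_{j-1,k}$ equals its multilinear
interpolant on the finer grid, so
\[
 f_j-f_{j-1}=\sum_m\phi_{j,m}\sum_k\phi_{j-1,k}(2^{-j}m)\,(T_{j,m}-T_{j-1,k}).
\]
The inner sum is a convex combination over centers within distance $C2^{-j}$
of $2^{-j}m$. By Taylor's theorem, the derivative of order $\alpha$ of each
difference at $2^{-j}m$ is $O(2^{-j(n-|\alpha|)})$. Expand in powers of
$2^jx-m$.
\end{proof}

\subsection{Many samples}

\begin{theorem}[Upper bound for the mean]\label{thm:many}
Let $f\in\F$, and let $V$ be an integer with $\ell\le V\le\sqrt M$. There is
a dropout network of depth three and size at most $CM/V$, with parameters
bounded by $2^{CV}$, such that $\|\E F_R-f\|_\infty\le C\eps$.
\end{theorem}
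\begin{proof}
Round $c_{j,m,\alpha}$ toward zero to a multiple of $2^{-Jn-(J-j)}$. Since
$\sum_m|\psi_{j,m,\alpha}|\le1$, the total rounding error is at most
$C\eps$. The resulting integers have $O(J-j+1)$ binary digits. Separate
their signs and digits. Level $j$ becomes a linear combination, with bounded
coefficients, of $O(J-j+1)$ sums $\sum_{m\in\mathcal A}\psi_{j,m,\alpha}$
over subsets $\mathcal A$ of the grid. We cut each sum into blocks and apply
Lemma~\ref{lem:block} with $\kappa=1+d/n$. There are at most $CM$ blocks, so
their errors add up to at most $C\eps$.

If $V\le\ell^{C_1}$, cut each row into intervals of length at most $V^2$.
The size is at most
\[
 C\sum_{j\le J}(J-j+1)\Bigl(\frac{2^{jd}}{V^2}+2^{j(d-1)}\Bigr)V
 \le\frac{CM}V\Bigl(1+\frac{\ell^2V^2}{2^J}\Bigr)\le\frac{CM}V .
\]
If $V>\ell^{C_1}$, cut the whole grid into such intervals. When the grid has
fewer than $V^2$ points, use one block with the smaller parameter
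$\lceil(2^j+1)^{d/2}\rceil$. The size is at most
\[
 C\sum_{j\le J}(J-j+1)\Bigl(\frac{2^{jd}}V+2^{jd/2}+\ell^{C_1}\Bigr)
 \le C\Bigl(\frac MV+\sqrt M\Bigr)\le\frac{CM}V .
\]
In both cases $V'\le2V$, which gives the bound on the parameters.
\end{proof}

\begin{lemma}[Sampling the mean]\label{lem:sample}
Suppose that every realization of a dropout network is bounded by $B$ and is
$B$-Lipschitz, where $B\ge1/\eps$. If $K\ge B^5$, then
$\|\bar F_K-\bar F_\infty\|_\infty\le\eps$ with probability at least
$1-\delta$.
\end{lemma}
\begin{proof}
It suffices to have error at most $\eps/2$ on a grid of $CB^{2d}$ points. By
Hoeffding's inequality, this fails with probability at most
$CB^{2d}e^{-B/8}\le\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
The network in Theorem~\ref{thm:many} satisfies the hypothesis of
Lemma~\ref{lem:sample} with $B=2^{CV}$. Take
$V=\lfloor\min\{c\log K,\sqrt M\}\rfloor$, with $c$ so small that $K\ge B^5$.
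If $K\ge\eps^{-C_0}$ and $C_0$ is large, then $V\ge\ell$. This proves the
upper bound. When $K\ge\eps^{-C_0L}$, we have $L\ell\le C\log K$, and
part~(a) gives the matching lower bound.
\end{proof}

\subsection{Few samples}

\begin{lemma}[Averaging across scales]\label{lem:average}
Let $K<\infty$. For $0\le j\le J$, let $Y_j$ be a dropout network of depth at
most $L$ and size at most $a2^{jd}+a'2^{jd/2}$. Let $\tilde Y_j$ be a random
function of the same masks, with $\Pp\{\tilde Y_j\ne Y_j\}\le\eps^4/K$.
Suppose that:
\begin{enumerate}
\item[(i)] $\|\tilde Y_j\|_\infty\le C2^{-jn}$ for every mask;
\item[(ii)] $\|\sum_j\E\tilde Y_j-f\|_\infty\le C\eps$;
\item[(iii)] the cube is covered by at most $\eps^{-C}$ boxes $Q$ with
$\E(\sup_Q\tilde Y_j-\inf_Q\tilde Y_j)\le\eps^2$ for all $j$.
\end{enumerate}
Then some dropout network of depth at most $L$ and size at most
\[
 C\ell^3\Bigl(aM+a'\sqrt M+\frac{a+a'}{K\eps^2}\Bigr)
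\]
satisfies $\Pp\{\|\bar F_K-f\|_\infty\le C\eps\}\ge1-\delta$.
\end{lemma}
\begin{proof}
Average $N_j=\lceil C'\ell^22^{-2jn}/(K\eps^2)\rceil$ copies of $Y_j$, and
sum over $j$. The size is bounded by four geometric sums. Bounding each by
$J+1$ times the sum of its first and last terms gives the stated estimate.

The predictor $\bar F_K$ averages $KN_j$ independent copies at level $j$.
There are at most $K\eps^{-3}$ copies in total. With probability at least
$1-\eps$, every one of them agrees with its version $\tilde Y_j$. Fix a box
$Q$, and replace each copy by the supremum of this version over $Q$. The
squared ranges of the weighted summands add up to at most
\[
 C\sum_j\frac{2^{-2jn}}{KN_j}\le\frac{C\eps^2}{C'\ell}.
\]
By Hoeffding's inequality, the sum exceeds its mean by $\eps$ with
probability at most $e^{-cC'\ell}$. By (ii) and (iii), this mean is at most
$f(x)+C\eps$ for every $x\in Q$. The infimum is treated in the same way. For
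large $C'$, a union bound over the boxes completes the proof.
\end{proof}

\begin{theorem}[Two hidden layers]\label{thm:few}
Fix $\kappa_0$. If $K\le\eps^{-\kappa_0}$, then
$S_K(\eps,3)\le C\ell^6\bigl(M+1/(K\eps^2)\bigr)$, where $C$ may depend on
$\kappa_0$.
\end{theorem}
\begin{proof}
Let $Y_j$ be the linear combination of the modules of Lemma~\ref{lem:local}
with the level-$j$ coefficients of Lemma~\ref{lem:expansion}. Its size is at
most $C\ell^32^{jd}$. Put $\tilde Y_j=Y_j$ if all its modules satisfy the last
assertion of Lemma~\ref{lem:local}, and put $\tilde Y_j=0$ otherwise. Their
supports then have bounded overlap, which gives (i) of
Lemma~\ref{lem:average}.

The supremum and the Lipschitz constant of every realization are at most a
power of $1/\eps$ that does not depend on $\kappa$. This gives (iii). For
large $\kappa$, the exceptional probability $CM\eps^\kappa$ is at most
$\eps^4/K$. The bias of the modules and the effect of the truncation are then
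at most $\eps$ in total, which gives (ii).
\end{proof}

\begin{theorem}[Large depth]\label{thm:deep}
If $L\ge\ell^4$ and $K<\infty$, then
\[
 S_K(\eps,L)\le C\ell^9\Bigl(\frac ML+\sqrt M+\frac1{K\eps^2}\Bigr).
\]
\end{theorem}
\begin{proof}
Put $L_0=\lceil L/\ell^3\rceil\ge\ell$. Apply \eqref{eq:det} with depth
parameter $L_j=\min\{L_0,\lceil2^{jd/2}\rceil\}$ and width parameter
$1+\lceil2^{jd/2}/L_j\rceil$. This gives deterministic networks $G_j$ with
$\|G_j-f\|_\infty\le C2^{-jn}$, depth at most $CL_0$, and size at most
$C(2^{jd}/L_0+2^{jd/2})$. With $G_{-1}=0$, we have
$\|G_j-G_{j-1}\|_\infty\le C2^{-jn}$.

We first make the inputs separated. Choose $b,b'=O(\ell)$ with
$2^{-b}\le\eps$ and $\max\{p,q\}^{b'}\le\eps^3$, and put $\eta=2^{-b-b'}$.
Let $X$ consist of the points of $[0,1+2^{-b}]^d$ whose coordinates have
distance at least $\eta$ from $2^{-b}\mathbb Z$. On $X$, a ReLU network of
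size $O(\ell^2)$ and depth $O(\ell)$ computes
$\hat y=2^{-b}\lfloor2^by\rfloor\in[0,1]^d$. Indeed, each successive binary
digit is
\[
 \mathbf 1\{u>0\}=\eta^{-1}\bigl(\sigma(2u)-\sigma(2u-\eta)\bigr),
\]
where $u$ is affine in $y$ and the earlier digits, and $|u|\ge\eta$.

Compose this network with $G_j-G_{j-1}$, divide by $C2^{-jn}$, and add $3/2$,
so that the output lies in $[1,2]$. The digit units are zero or at least
$\eta$, and all later units take finitely many values on $X$. Thus
Lemma~\ref{lem:deep} applies. Moreover, the output and the set of positive
units are constant on each connected component of $X$.

Feed the resulting dropout network with the units $\sigma(A+x_i+Z_i)$. Here
$Z_i=2^{-b}\sum_{k\le b'}2^{-k}R_{i,k}$ comes from masked edges leaving
constant units. Protect the $d$ edges from the inputs, undo the
normalization at the output, and call the result $Y_j$. Its depth is at most
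$C\ell^2L_0\le L$, and its size is at most $C\ell^6(2^{jd}/L+2^{jd/2})$.

We apply Lemma~\ref{lem:average} with $\tilde Y_j=Y_j$. Condition (i) follows
from Lemma~\ref{lem:deep}(i). The atoms of $Z_i$ lie in $[0,2^{-b})$, are
$\eta$ apart, and have mass at most $\eps^3$. For a box $Q$ of side at most
$\eta$, the translate $Q+Z$ therefore lies in one component of $X$ with
probability $1-O(\eps^3)$. This remains true if missing input edges replace
some coordinates of $Q$ by zero. Lemma~\ref{lem:deep}(iii) now gives
condition~(iii). Finally, with $y=x+Z$, Lemma~\ref{lem:deep}(i) and (ii) give
\[
 \E Y_j(x)=\E\bigl[G_j(\hat y)-G_{j-1}(\hat y)\bigr]+O(\eps^3).
\]
The law of $\hat y$ does not depend on $j$, so the main terms sum to
$\E G_J(\hat y)$. Since $\|\hat y-x\|_\infty\le\eps$ and $f$ is Lipschitz,
this is $f(x)+O(\eps)$. Condition (ii) follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
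If $K\ge\eps^{-C_0L}$, use part (c). Otherwise $\log K\le CL\ell$, so
$\Phi\ge cM/(L\ell)$. For $L\ge\ell^4$, Theorem~\ref{thm:deep} gives size at
most $C\ell^{10}\Phi$. For $3\le L<\ell^4$, we have $M\le C\ell^5\Phi$. We
then use part (c) if $K\ge\eps^{-C_0}$, and Theorem~\ref{thm:few} if not.
\end{proof}

\section{Discussion}

Sampling saves parameters, not arithmetic. By Theorem~\ref{thm:main}(a), the
total work $KS$ is at least a constant times $\eps^{-2}+M/(L\ell)$. When
$d<2n$, the first $\eps^{-2}/M$ samples reduce the size in proportion, at
essentially constant work. At fixed depth, any further polynomial saving in
size takes a number of samples exponential in a power of $1/\eps$.

The networks of Theorem~\ref{thm:many} have large parameters. This cannot be
avoided, and the construction uses them optimally.

\begin{corollary}[Bounded parameters]
Fix $L\ge3$, and let $B\ge\eps^{-C}$ for a large constant $C$. Among dropout
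networks of depth at most $L$ with parameters bounded by $B$, the size needed
for the mean to approximate every $f\in\F$ within $\eps$ has order
$M/\log B+\sqrt M$. The implied constants may depend on $L$.
\end{corollary}
\begin{proof}
For the upper bound, take $V=\lfloor\min\{c\log B,\sqrt M\}\rfloor$ in
Theorem~\ref{thm:many}. For the lower bound, we may assume that the size is
at most $M$. Every realization then has supremum and Lipschitz constant at
most $B^{CL}$. By Lemma~\ref{lem:sample}, $K=\lceil B^{5CL}\rceil$ samples
approximate $f$ within $2\eps$. Apply Theorem~\ref{thm:main}(a).
\end{proof}

Some questions remain. We have not determined the logarithmic factors for
small $K$, and the exponent $11$ is not optimized. The dependence on $p$ and
$\delta$ is not tracked. The results concern the existence of networks, and
they do not show that dropout training finds them.

\subsection{Conclusion}

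The size needed by Monte Carlo dropout is a sum of three costs. Output noise
costs $\eps^{-2}/K$. Storing the target costs its number of bits divided by
$L\log(1/\eps)+\log K$, the number of bits that can be read from one weight.
No weight can supply more bits than the order of the network size, which
imposes the floor $\eps^{-d/(2n)}$. At bounded depth, two hidden layers
attain this law for every number of samples, up to logarithms, and up to a
constant once $K\ge\eps^{-C_0}$.

\end{document}
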